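# Facets of the polyhedral tensor hierarchy for the completely positive cone: universality and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong approximated the cone of $n\times n$ completely positive matrices by polyhedral cones $\mathcal T_n^r$, $r=0,1,\dots$, built from symmetric tensors, and asked whether their facets can be characterized. We show that they have no effective classification by combinatorial type, even in one fixed order. For $n=5986$, no algorithm decides whether a given finite lattice is the face lattice of a facet of $\mathcal T_n^r$ for some $r$. For faces of arbitrary dimension, the same holds for every $n\ge14$. We also prove that the cone over any rational $d$-polytope is a quotient of two faces of $\mathcal T_{d+11}^r$ for all large $r$, and that this order is optimal up to the additive constant. Finally, $\mathcal T_n^r$ has $r^{(1+o(1))n^2}$ facets as $n$ and $r$ both tend to infinity.

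**Keywords:** Completely positive cone, Facet, Universality, Hilbert's tenth problem

**Mathematics Subject Classification:** 90C05, 90C25, 52B05, 52B20, 03D35

## 1 Introduction

The completely positive cone $\mathcal C_n$ is generated by the matrices $xx^T$ with $x\in\mathbb R^n_+$, and its dual is the copositive cone. Dong [Don13] defined $\mathcal T_n^r$ as the set of matrices obtained from nonnegative symmetric tensors of order $r+2$ by summing out $r$ indices. These polyhedral cones decrease to $\mathcal C_n$. They are dual to the standard linear programming approximations of the copositive cone [BK02, dKP02]. After normalization, they also describe the two-point marginals of finite exchangeable sequences [CFV21].

Dong determined the extreme rays of $\mathcal T_n^r$ and asked for a characterization of all its facets. When $n$ and $r$ both grow, NP-hardness is a familiar conditional obstacle to such a description [KP82]. That obstacle says nothing about a fixed order $n$, where the dimension of the cones is fixed.

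For fixed $n$ there is some reason to expect a classification. The facets of $\mathcal T_n^r$ are the extreme quadratics that are nonnegative on the lattice points of a simplex. If the simplex is replaced by the whole lattice, the facets correspond to perfect Delaunay polyhedra [Erd92, WXY26]; see also [BL14]. By Voronoi's reduction theory, these have finitely many types in each dimension.

We show that the bounded problem behaves very differently.

1. **Undecidability** (Theorems 2 and 3). For $n=5986$, it is undecidable whether a given combinatorial type occurs as a facet of $\mathcal T_n^r$ for some $r$. The first level at which a type occurs is not bounded by any computable function of its number of extreme rays. For faces, both statements hold for every $n\ge14$.
2. **Universality** (Theorem 1). The cone over any rational $d$-polytope, however many vertices it has, is linearly isomorphic to a quotient of two faces of $\mathcal T^r_{d+11}$ for all large $r$. For $d\ge2$, no order below $d+1$ has this property.
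3. **Number of facets** (Theorem 4). The cone $\mathcal T_n^r$ has $r^{(1+o(1))n^2}$ facets as $\min(n,r)\to\infty$.

The facets of any single cone $\mathcal T_n^r$ can of course be listed. The first result excludes an effective classification of their combinatorial types across all levels, and answers Dong's question negatively in that sense.

The closest earlier results are of two kinds. Universality is known for traveling salesman polytopes [BS96] and transportation polytopes [DO06], but there the ambient dimension grows with the object represented. In fixed dimension, rational realizability of combinatorial polytopes is equivalent to Hilbert's tenth problem over $\mathbb Q$ [Stu87, RG96]. Our reduction is from the problem over $\mathbb Z$. It therefore needs face lattices that force coordinates to be integers.

We use several known devices. Arithmetic is encoded by von Staudt's constructions, as in [Stu87, RG96]. The use of continued fractions to store long lists in a fixed number of inequalities appears in [NP22]. The upper bound on the number of facets is the usual volume argument; see [FKR00].

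Section 2 fixes notation. Section 3 stores an arbitrary table in a face, and Section 4 deduces universality. Section 5 recovers integers from a face lattice, and Section 6 passes from faces to facets. Section 7 counts facets.

## 2 Notation

Throughout, $k=r+2$ and $\sigma(t)=t(t-1)$. Note that $\sigma\ge0$ on $\mathbb Z$. We write $|x|$ for the sum of the entries of $x$, and $\mathbb I^n(k)=\{m\in\mathbb Z^n_+:|m|=k\}$. A *quadratic* is a real polynomial of degree at most two. For a quadratic form $Q$, the associated symmetric bilinear form is $Q(\cdot,\cdot)$.

By [Don13, Lemma 1 and Remark 2],
$$\mathcal T_n^r=\operatorname{cone}\{mm^T-\operatorname{Diag}(m):m\in\mathbb I^n(k)\}.$$
For a finite set $X$ in an affine space, put
$$V(X)=\operatorname{cone}\{(1,x)(1,x)^T:x\in X\}.$$
Affinely isomorphic sets give linearly isomorphic cones. With $e$ the all-ones vector, the map $W\mapsto W-\operatorname{Diag}(We)/k$ is invertible and sends $mm^T$ to $mm^T-\operatorname{Diag}(m)$. Hence $\mathcal T_n^r\cong V(\mathbb I^n(k))$.

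Each point of $X$ gives an extreme ray of $V(X)$. We identify a face with its set of points. Thus a *face of $X$* is the zero set in $X$ of a quadratic that is nonnegative on $X$. A face of a face is a face, and the intersection of $X$ with an affine subspace is a face.

Let $\rho(S)=\dim V(S)$, the dimension of the space of restrictions of quadratics to $S$. When $S$ is a face, $\rho(S)$ is determined by the face lattice. For faces $F_0\subseteq F$ of a cone, the *quotient* $F/F_0$ is the image of $F$ modulo the span of $F_0$.

A set $S$ is *unisolvent* if no nonzero quadratic on its affine hull vanishes on $S$. Examples are three collinear points and $\{x\in\mathbb Z^j_+:|x|\le2\}$. A unisolvent face of $X$ contains every point of $X$ in its affine hull.

**Lemma 1.** *Let $X$ be the set of integer solutions of $h$ rational linear inequalities, among which is an integer lower bound on each variable. Let $Z\subseteq X$ be the zero set of a quadratic that is nonnegative on $X$. If $Z$ is finite, then it is affinely isomorphic to a face of $\mathbb I^n(k)$ for every $n\ge h+1$ and all large $k$.*

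*Proof.* Clear denominators where necessary, and let $s(x)$ be the vector of slacks. Consider the injective affine map
$$x\mapsto(s(x),\,k-|s(x)|,\,0,\dots,0).$$
Because of the lower bounds, $s(x)$ is integral if and only if $x$ is. So the image of $\{x\in X:|s(x)|\le k\}$ is the intersection of $\mathbb I^n(k)$ with an affine subspace. For large $k$, the image of $Z$ is a face of this face. □

## 3 Storing a table in a face

Fix $\nu\ge1$, and let
$$G=\{(u,y)\in\mathbb Z_+\times\mathbb Z_+^\nu:u\le2,\ |y|\le2\}.$$
This set is unisolvent. We work in coordinates $(v,t,u,y)$, where $v=(p,q)$. The point of the next lemma is that the number of inequalities does not depend on the length of the table.

**Lemma 2.** *Let $y_0,\dots,y_L\in\mathbb Z_+^\nu$, with $L\ge3$. There are distinct points $v_0,\dots,v_L\in\mathbb Z^2$ on a hyperbola $H=1$, and integers $u_0,\dots,u_L$, with the following properties. Put*
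$$A_i=(v_i,1,u_i,y_i),\qquad B_i(g)=(v_i,0,g),$$
$$Z=\{A_i:0\le i\le L\}\cup\{B_i(g):0\le i\le L,\ g\in G\}.\tag{1}$$
*Then $Z$ satisfies the hypothesis of Lemma 1 with $h=\nu+9$. If $y_0=y_1=y_2=y_3$, then $A_0,\dots,A_3$ are affinely independent.*

*Proof.* Choose an integer $\beta\ge3$ greater than every $|y_i|$, and set
$$M=\beta^\nu,\quad \kappa(y)=\sum_{j=1}^\nu y^{(j)}\beta^{j-1},\quad K=6M+1,\quad H(p,q)=p^2-Kpq+q^2.$$
Let $v_0=(0,1)$, and obtain $v_{i+1}$ from $v_i=(p_i,q_i)$ by the map $(p,q)\mapsto(q,Kq-p)$. This map has determinant one and preserves $H$.

The cone spanned by $v_0$ and $v_L$ is therefore subdivided into the unimodular cones spanned by $v_i,v_{i+1}$, and
$$H(av_i+bv_{i+1})=a^2+Kab+b^2.$$
So $H\ge1$ on the nonzero lattice points of this cone, with equality exactly at $v_0,\dots,v_L$. These points lie in order on one branch of the hyperbola, and $q_{i+1}\ge6Mq_i$.

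Let $I_i=[0,\frac13]$ for even $i$, and $I_i=[\frac12,\frac56]$ for odd $i$. We claim that there are a rational $\theta\ge0$ and integers $u_i\ge0$ with
$$M(q_i\theta-u_i)-\kappa(y_i)\in I_i\qquad(0\le i\le L).\tag{2}$$
The $i$th condition places $\theta$ in a periodic union of intervals, of length $1/(3Mq_i)$ and period $1/q_i$. Since $1/(3Mq_i)\ge2/q_{i+1}$, each such interval contains an interval for the next condition. A nested choice proves the claim.

For a large integer $U$, consider the $\nu+9$ inequalities
$$p\ge0,\quad q\ge1,\quad p_Lq\ge q_Lp,\quad t\ge0,\quad u\ge0,\quad y\ge0,$$
$$|y|\le2+(\beta-3)t,\qquad u\le2+Ut,$$
$$-U(1-t)\le M(q\theta-u)-\kappa(y)\le\tfrac56+U(1-t).$$
On their integer solutions, $H(v)-1+\sigma(t)$ is nonnegative. It vanishes exactly when $v$ is some $v_i$ and $t\in\{0,1\}$.

For $t=0$ and $U$ large, the remaining conditions say that $(u,y)\in G$. For $t=1$ they force $Mu+\kappa(y)=\lfloor Mq_i\theta\rfloor$. Uniqueness of base-$\beta$ expansions then gives $(u,y)=(u_i,y_i)$, which is feasible by (2). So the zero set is $Z$.

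Finally suppose that $y_0=\dots=y_3$. The affine function $M(q\theta-u)-\kappa(y_0)-\frac5{12}$ alternates in sign on $A_0,\dots,A_3$. The segments $v_0v_2$ and $v_1v_3$ cross, so no affine function of $v$ alone has these signs. Together with $1,p,q$, this gives four independent affine functions on the four points. □

## 4 Universality in fixed order

**Theorem 1.** *Let $P$ be a rational polytope of dimension $d\ge1$. For all large $r$, the cone $\mathcal T_{d+11}^r$ has faces $F_0\subseteq F$ such that $F/F_0$ is linearly isomorphic to the cone over $P$. For each $d\ge2$, there is a rational $d$-polytope that arises in this way from no $\mathcal T_n^r$ with $n\le d$.*

*Proof.* After an affine map, the vertices of $P$ lie in $\mathbb Z^d_+$. Apply Lemma 2 with $\nu=d+1$. Take $y_0=\dots=y_3=0$, and let $y_4,\dots,y_L$ be the vectors $(1,x)$ for the vertices $x$ of $P$. By Lemma 1, $Z$ is a face of $\mathbb I^{d+11}(k)$ for large $k$. Let $Z_0$ be the face of $Z$ on which $t|y|=0$.

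Suppose that a quadratic $f$ vanishes on $Z_0$. Since $G$ is unisolvent, $f(v_i,0,\cdot)$ is identically zero for each $i$. The $v_i$ affinely span the plane, so $f(v,0,g)$ does not depend on $g$. It vanishes at five points of the hyperbola, and hence is a multiple of $H-1$.

Thus $f=t\ell$ on $Z$ for some affine function $\ell$. This function vanishes at $A_0,\dots,A_3$, which affinely span $\{t=1,\ y=0\}$. So on $\{t=1\}$ it is a linear function of $y$.

It follows that the linear functionals on $V(Z)/V(Z_0)$ are exactly the functions $t\,c^Ty$. The quotient is therefore $\operatorname{cone}\{y_4,\dots,y_L\}$.

For the second statement, suppose that $n\le d$. The extreme rays of a $(d+1)$-dimensional quotient are spanned by values of a homogeneous quadratic map $\Phi:\mathbb R^n\to\mathbb R^{d+1}$. Choose $j$ with
$$\binom{j+d}{d}>\binom{2j+d-1}{d-1}.$$
By counting dimensions, some nonzero form of degree $j$ vanishes on the image of $\Phi$. But $\binom{j+d}d$ generic rational points in convex position in $\mathbb R^d$ lie on no hypersurface of degree at most $j$. Their convex hull is the required polytope. □

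## 5 Recovering integers from a face lattice

In this section $\nu=2$, so $G$ has 18 points. For a set $Z$ as in (1), define
$$\widehat Z=Z\times\{0,1,\dots,7\}.$$
This takes two more inequalities. By Lemma 1, $\widehat Z$ is a face of $\mathbb I^n(k)$ for every $n\ge14$ and all large $k$. The extra factor makes part of the affine structure of $Z$ visible in the face lattice.

**Lemma 3.** *Let $n,k$ be arbitrary. Suppose that $\iota$ is a bijection from $\widehat Z$ to a face of $\mathbb I^n(k)$ that induces an isomorphism of face lattices. Then there are signs $\epsilon_z$ such that the vectors $\psi(z)=\epsilon_z\,\iota(z,0)\in\mathbb Z^n$ have the following properties for every nonempty face $S$ of $Z$.*

*(a) For every affine function $h$ with $h(S)\subseteq\{0,\dots,6\}$, there is a linear functional taking the value $h(z)$ at $\psi(z)$ for all $z\in S$.*

*(b) $\dim\operatorname{span}\psi(S)=\dim\operatorname{aff}S+1$.*

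*Proof.* Write $I=\{0,\dots,7\}$ and $\ell_z=\iota(\{z\}\times I)$.

*Step 1: each $\ell_z$ is a lattice segment.* The face $\ell_z$ has eight points, and $\rho(\ell_z)=3$. Three distinct points already have $\rho=3$. If three of the points were not collinear, some product of two affine functions would vanish on them but not at a fourth, giving $\rho\ge4$. So $\ell_z$ is collinear. Being unisolvent, it consists of all points of $\mathbb I^n(k)$ on its line, and these are consecutive lattice points.

*Step 2: the segments are parallel.* Let $z\ne z'$, and let $S$ be the intersection of $Z$ with the line through them. Then $\rho(S\times I)$ is 5 if $S$ has two points, and 6 otherwise. Two skew segments have $\rho=6$, and any point off their lines raises $\rho$ to 7. So $\ell_z$ and $\ell_{z'}$ are coplanar.

Now take $S=\{B_0(u,0):u=0,1,2\}$. Two of its three segments span a plane $\Pi$ and have $\rho=5$. If the third were not in $\Pi$, the quadratics vanishing on $\Pi$ would restrict to a space of dimension at least two on it, giving $\rho\ge7$. So all three lie in $\Pi$.

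Since $\rho=6$, this face is unisolvent, and its 24 points are all the points of $\mathbb I^n(k)$ in $\Pi$. By Pick's formula, their convex hull has lattice area less than 24. Two nonparallel segments of lattice length 7 would force area at least $49/2$. So the three segments have a common primitive direction $w$.

Any other segment is not contained in $\Pi$ and is coplanar with two parallel lines of $\Pi$. It too is parallel to $w$.

*Step 3: the order along each segment is preserved up to reversal.* For $S,h$ as in (a), the set
$$\{(z,j):z\in S,\ j-h(z)\in\{0,1\}\}$$
is a face of $\widehat Z$. Let $f$ expose its image in $\mathbb I^n(k)$. Using $|m|=k$, we may take $f$ to be a quadratic form.

On each $\ell_z$ with $z\in S$, the form $f$ has exactly two zeros. If $f(w)>0$, they are neighbors on every such segment. If $f(w)<0$, they are the two ends of every such segment.

Apply this with $S=Z$, first to the constants $h=0,\dots,6$ and then to $h=c+t$ for $c=0,\dots,5$. It follows that the pairs $\iota(z,j),\iota(z,j+1)$ are either all pairs of neighbors or all pairs of ends. The latter is impossible, since a segment has only one pair of ends. Thus, for suitable signs,
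$$\iota(z,j)=\epsilon_z(\psi(z)+jw).$$

*Step 4: conclusion.* With $f$ as above,
$$f(\psi(z)+jw)=f(w)\,\sigma(j-h(z))\qquad(z\in S).$$
So the functional $\lambda_h=-f(\cdot,w)/f(w)$ satisfies
$$\lambda_h(\psi(z))=h(z)+\tfrac12,\qquad\lambda_h(w)=-1.$$
Then $\lambda_h-\lambda_0$ proves (a).

For $S=Z$, the functional $3\lambda_0-\lambda_1$ vanishes on $\psi(Z)$ but not at $w$. Hence $w\notin\operatorname{span}\psi(Z)$. Expanding $(\psi(z)+jw)(\psi(z)+jw)^T$ in powers of $j$ now gives
$$\rho(\iota(S\times I))=\rho(\iota(S\times\{0\}))+\dim\operatorname{span}\psi(S)+1.$$
The same formula holds in $\widehat Z$, with $\dim\operatorname{aff}S+1$ as the middle term. Since $\iota$ preserves $\rho$ on faces, (b) follows. □

By a *system* we mean a list of equations in unknowns $x_0,\dots,x_s$, with $s\ge1$, consisting of $x_0=0$, $x_1=1$, and equations of the forms $x_a+x_b=x_c$ and $x_ax_b=x_c$.

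Given a solution in nonnegative integers, apply Lemma 2 to the table of all pairs $(x_a,x_b)$, starting with $y_0=(x_0,x_0)$. The resulting set $\widehat Z$ has $152(s+1)^2$ points, whatever the size of the solution.

**Lemma 4.** *If some face of $\mathbb I^n(k)$ has the same face lattice as this set $\widehat Z$, then the system has an integer solution whose entries are at most $100k^3$ in absolute value.*

*Proof.* Let $\psi$ be given by Lemma 3. A line meets the hyperbola in at most two points. Hence for $i\ge1$ the sets
$$F_i=\{z\in Z:v\in\{v_0,v_i\}\},\qquad S_i=F_i\cap\{t=0\}$$
are faces, of affine dimensions 5 and 4. On both, the indicator $\chi$ of $v=v_i$ is affine.

*A lattice basis.* On $S_i$, the functions $1,\chi,u,y^{(1)},y^{(2)}$ take values in $\{0,1,2\}$. By Lemma 3 they give linear coordinates on the five-dimensional space $\operatorname{span}\psi(S_i)$. So $\psi$ is affine on $S_i$. Thus there is an integer $n\times3$ matrix $E$ of rank three, independent of $i$, with
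$$\psi(B_i(g))=\psi(B_i(0))+Eg.$$
The sum of the entries of $\psi(B_0(g))$ is an affine function on $G$ with values $\pm k$. It is constant, because $G$ has three points on each axis. So the signs $\epsilon_{B_0(g)}$ all agree.

The face $\iota(B_0(G)\times\{0\})$ is therefore a translate of $\pm EG$. It is unisolvent, so it contains every lattice point of its convex hull. Since $[0,1]^3\subseteq\operatorname{conv}G$, we obtain
$$E\mathbb R^3\cap\mathbb Z^n=E\mathbb Z^3.\tag{3}$$

*An integer table.* Put $\delta_i=\psi(A_i)-\psi(B_i(0))$. On the six-dimensional space $\operatorname{span}\psi(F_i)$, the functionals corresponding to $1,\chi,t$ are independent. Their common kernel contains $E\mathbb R^3$, so it equals $E\mathbb R^3$. It also contains $\delta_i-\delta_0$. By (3),
$$\delta_i-\delta_0=E(u_i',y_i')\quad\text{with }u_i'\in\mathbb Z,\ y_i'\in\mathbb Z^2.\tag{4}$$
We set $y_0'=0$. Cramer's rule bounds the entries of $y_i'$ by $100k^3$.

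If $y_i\in\{0,1\}^2$, then Lemma 3(a) applies to $y^{(1)}$ and $y^{(2)}$ on $F_i$. Applying these functionals to (4) gives $y_i'=y_i$.

*Collinearity.* The face $Z_*=Z\cap\{t=0,\ y=0\}$ has affine dimension 3, and $Z$ has affine dimension 6. So $\operatorname{span}\psi(Z)/\operatorname{span}\psi(Z_*)$ has dimension 3. It is spanned by $\delta_0$ and the last two columns of $E$, which therefore form a basis. In this basis,
$$\psi(A_i)=(1,y_i'),\qquad\psi(B_i(u,y))=(0,y).$$

Suppose that three points of $Z$ have linearly dependent coordinates $(t,y)$. Together with $Z_*$, they lie in a hyperplane section of $Z$. By Lemma 3(b), their images in the quotient are dependent too.

*Arithmetic.* Write $y_{ab}$ for the entry $(x_a,x_b)$. Preservation of the dependencies that involve $(0,1,0)$ or $(0,0,1)$ shows that $y'_{ab}=(x_a',x_b'')$ for some integers $x_a',x_b''$. The dependency of $(1,y_{00})$, $(1,y_{aa})$ and $(0,1,1)$ gives $x_a'=x_a''$. We already know that $x_0'=0$ and $x_1'=1$.

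The equation $x_a+x_b=x_c$ says that $(1,y_{0a})$, $(1,y_{bc})$ and $(0,1,1)$ are dependent. The equation $x_ax_b=x_c$ says that $(1,y_{00})$, $(1,y_{1a})$ and $(1,y_{bc})$ are dependent. Both dependencies are preserved, so $x'$ solves the system. □

**Theorem 2.** *Fix $n\ge14$. There is no computable function $\varphi$ with the following property: every combinatorial type with at most $c$ extreme rays that occurs as a face of some $\mathcal T_n^r$ occurs with $r\le\varphi(c)$. No algorithm decides whether a given finite lattice is the face lattice of a face of $\mathcal T_n^r$ for some $r$.*

*Proof.* Take a polynomial equation with integer coefficients. Replace each unknown by a difference of two unknowns, move the negative terms to the other side, and introduce an unknown for each subexpression. This gives a system with two properties. An integer solution of the equation gives a nonnegative integer solution of the system. An integer solution of the system gives an integer solution of the equation.

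Suppose that $\varphi$ exists, and put $k=\varphi(152(s+1)^2)+2$. If the equation is solvable, then the type of $\widehat Z$ occurs at some level, and hence at a level at most $k-2$. By Lemma 4, the system then has an integer solution bounded by $100k^3$. A finite search would thus decide Hilbert's tenth problem, which is impossible [Mat93].

If occurrence were decidable, we could compute such a $\varphi$. List the finitely many families of subsets of a set of size at most $c$. For each family that occurs as a face lattice, search for its first level, and take the maximum. □

## 6 From faces to facets

Every proper face lies in a facet, but that facet may have a number of extreme rays that grows with $k$. The argument of Theorem 2 needs a facet of controlled size. We first put the exposing quadratic in a convenient form.

**Lemma 5.** *Let $Z$ be a nonempty face of $\mathbb I^n(k)$, and put $N=3(n+1)$. There is a quadratic $f_0\ge0$ on $\mathbb Z_+^N$, with zero set $Y$ and quadratic part $Q$, such that:*

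*(a) $Y$ affinely spans $\mathbb R^N$, has $3^{n+1}(\#Z+n+1)$ points, and has a face affinely isomorphic to $Z$;*

*(b) $Q$ has an integer matrix, is positive on $\mathbb R^N_+\setminus\{0\}$, and has positive definite $2\times2$ principal submatrices.*

*Proof.* Let $f$ be an integer quadratic exposing $Z$. The integers $C_1,C_2,C_3$ are chosen successively, each sufficiently large.

The function $f_1=f+C_1(|x|-k)^2$ is nonnegative on $\mathbb Z^n_+$, with zero set $Z$. Its quadratic part $Q_1$ has positive entries. Let $\ell$ be the affine function with
$$f_1+\ell=Q_1(x)-\sum_a(Q_1)_{aa}x_a.$$
The right side is nonnegative on $\mathbb Z^n_+$ and vanishes exactly at $0,e_1,\dots,e_n$. So
$$f_2=f_1+x_{n+1}\ell+C_2\,\sigma(x_{n+1})$$
is nonnegative on $\mathbb Z_+^{n+1}$. Its zero set is $(Z\times\{0\})\cup(\{0,e_1,\dots,e_n\}\times\{1\})$, which affinely spans. Its quadratic part is positive on $\mathbb R_+^{n+1}\setminus\{0\}$.

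Finally put
$$f_0=2f_2+C_3\sum_{a=1}^{n+1}\big[\sigma(x_a'-x_a)+\sigma(x_a''-x_a)+\sigma(x_a''-x_a')\big].$$
Each bracket vanishes exactly when $(x_a'-x_a,\,x_a''-x_a)$ is $(0,0)$, $(0,1)$ or $(1,1)$. This proves (a). The diagonal entries of $Q$ are $2C_3+O(1)$, and the others have absolute value at most $C_3+O(1)$. Positivity on the orthant is inherited from $f_2$. This proves (b). □

**Lemma 6.** *Put $N=3(n+1)$ and $J=3\binom N2$. Every nonempty face $Z$ of $\mathbb I^n(k)$ is affinely isomorphic to a face of a facet of $\mathbb I^{N+2J+1}(k')$, for some $k'$, where the facet has at most*
$$4^J3^{n+1}(\#Z+n+1)+J2^{J+1}$$
*points.*

*Proof.* Take $f_0,Q,Y$ from Lemma 5. We add $J$ distant zeros, which force every facet through them to have a defining quadratic close to a prescribed one.

*Step 1: construction.* Let $\xi_1,\dots,\xi_J$ be the vectors $e_a+e_b$, $e_a+2e_b$ and $2e_a+e_b$, for $a<b$. Write $S_j$ for the support of $\xi_j$, and put
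$$q_j=Q(\xi_j),\qquad a_j(x)=Q(\xi_j,x)-\Gamma\sum_{c\notin S_j}x_c.$$
For a large positive integer $\Gamma$,
$$a_j(x)\le\sqrt{q_jQ(x)}\quad(x\ge0),\quad\text{with equality only on }\mathbb R_+\xi_j.\tag{5}$$
For $x$ supported on $S_j$, this is the Cauchy–Schwarz inequality. It extends to the orthant because $\sqrt Q$ is Lipschitz there.

For $s\in\mathbb Z_+^J$, let $\lambda_j(s)=4Js_j+\sum_{i\ne j}s_i-6J$. For a large integer $R$, define
$$\Omega_R=\{(x,w,s)\in\mathbb Z^{N+2J}:x\ge0,\ s\ge0,\ u_j:=w_j+a_j(x)-R\lambda_j(s)\ge0\ \ \forall j\}.$$
The coordinates $(x,u,s)$ identify $\Omega_R$ with $\mathbb Z_+^{N+2J}$. A *layer* is a subset on which $s$ is fixed.

For $\varepsilon>0$ put
$$\omega_j=\frac{2J}{1+\varepsilon q_j},\qquad\tau_j=\varepsilon\omega_j,\qquad\Delta_j=\frac{2J^2\varepsilon}{1+\varepsilon q_j}.$$
Fix $\varepsilon$ so small that $\varepsilon\sum_jq_j<1/J$ and $\tau_ja_i(\xi_j)>-1$ for all $i,j$. We consider quadratics of the form
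$$g=g_0(x)+\sum_j\varepsilon_j\sigma(w_j)-\sum_jD_j\sigma(s_j),\qquad g_0=0\text{ on }Y.\tag{6}$$

*Step 2: stability.* Suppose that, along a sequence $R\to\infty$,
$$g_0\to f_0,\qquad\varepsilon_j\to\varepsilon,\qquad D_j/R^2\to\Delta_j.\tag{7}$$
We claim that the following hold for large $R$.

(i) On the layers $s\in\{0,1\}^J$, we have $g\ge0$, with zero set $Y\times\{0,1\}^{2J}$.

(ii) On every layer other than these and the layers $s=2e_j$, we have $g>0$.

(iii) Any zeros of $g$ in the layer $s=2e_j$ satisfy $(x,w)/R\to(\tau_j\xi_j,\ \omega_je_j)$.

For (i), positivity of $Q$ on the orthant makes $g_0$ positive outside a fixed finite subset of $\mathbb Z_+^N$. Within that subset, $g_0$ is positive off $Y$ by convergence. Also $\lambda_j<0$ on $\{0,1\}^J$, so $Y\times\{0,1\}^{2J}\subseteq\Omega_R$.

For (ii) and (iii), put $W=Q(x)+\varepsilon\|w\|^2$. Uniformly on $\Omega_R$,
$$g_0(x)+\sum_j\varepsilon_j\sigma(w_j)=(1+o(1))W+o(R^2).\tag{8}$$
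By (5), $R\lambda_j(s)\le w_j+\sqrt{q_jQ(x)}$. The triangle and Cauchy–Schwarz inequalities then give
$$W\ge\frac{\varepsilon R^2}{1+\varepsilon\sum_jq_j}\sum_j\max(\lambda_j(s),0)^2.$$

In a layer as in (ii), some $s_j$ is at least 2. If $s_j=2$, then $\lambda_j\ge2J+1$. If $s_j\ge3$, then $\lambda_j\ge2J(2s_j-3)$. In both cases $\lambda_j^2\ge(1+1/J)\,2J^2\sigma(s_j)$. Hence, for a fixed $\eta>0$,
$$W\ge(1+\eta)\,2J^2\varepsilon R^2\sum_j\sigma(s_j).$$
Since $\Delta_j<2J^2\varepsilon$, this and (8) prove (ii).

In the layer $s=2e_j$,
$$2JR\le w_j+a_j(x)\le\sqrt{(1/\varepsilon+q_j)W},$$
so $W\ge2\Delta_jR^2$. Over the reals, equality holds only at $(x,w)=R(\tau_j\xi_j,\omega_je_j)$. Compactness and (8) prove (iii).

At this real point, each slack $u_i$ with $i\ne j$ is a positive multiple of $R$, by the choice of $\varepsilon$. Rounding therefore shows that the minimum of $W$ on the layer is $(2\Delta_j+o(1))R^2$.

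*Step 3: choosing a facet.* In (6), take $g_0=f_0$ and $\varepsilon_j=\varepsilon$. Choose $D_j$ so that the minimum on the layer $2e_j$ is zero, and let $z^j$ be a minimizer. By the last paragraph, (7) holds. So this quadratic is nonnegative on $\Omega_R$.

Truncate $\Omega_R$ by $|x|+|u|+|s|\le R^2$. The result is a copy of $\mathbb I^{N+2J+1}(R^2)$. It contains all points used below, because they have size $O(R)$. Choose any facet containing $Y\times\{0,1\}^{2J}$ and $z^1,\dots,z^J$, and let $g$ now denote a quadratic defining it.

*Step 4: $g$ satisfies (6) and (7).* Modulo the $\sigma(w_j)$ and $\sigma(s_j)$, the quadratic $g$ is multilinear in $(w,s)$. Its coefficients vanish for every $x\in Y$. Since $Y$ affinely spans, $g$ has the form (6). Evaluating at a point with $w_j=2$ gives $\varepsilon_j\ge0$.

The tuple $(g_0,\varepsilon_1,\dots,\varepsilon_J)$ is nonzero, since otherwise $g(z^j)=0$ would force every $D_j=0$. Normalize it, and pass to a subsequence along which it converges to $(g_0^*,\varepsilon_1^*,\dots,\varepsilon_J^*)\ne0$. Let $Q^*$ be the quadratic part of $g_0^*$.

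Fix $j$. Let $\delta_c$ be the step that increases $x_c$ by 1 and decreases $w_j$ by $a_j(e_c)$. It leaves $u_j$ unchanged. For $c\in S_j$, both points $z^j\pm\delta_c$ are feasible. So the derivative of $g$ at $z^j$ along $\delta_c$ is $O(1)$. Dividing by $R$ and taking the limit gives
$$\varepsilon\,Q^*(\xi_j,e_c)=\varepsilon_j^*\,Q(\xi_j,e_c)\qquad(c\in S_j).$$

For each pair $S$ of indices, the $2\times2$ matrix $Q[S]^{-1}Q^*[S]$ thus has three pairwise independent eigenvectors, and is scalar. Overlapping pairs share a diagonal entry, so these scalars have a common value $\mu$. Hence $Q^*=\mu Q$ and $\varepsilon_j^*=\mu\varepsilon$.

The affine function $g_0^*-\mu f_0$ vanishes on $Y$, so it is zero. The limit is nonzero and $\varepsilon_j^*\ge0$, so $\mu>0$. Divide $g$ by $\mu$. The equations $g(z^j)=0$ then give the last limit in (7).

*Step 5: counting zeros.* By (i) and (ii), it remains to count the points of the facet in a layer $s=2e_j$. Each such point satisfies (iii).

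For $c\notin S_j$, the derivative of $g$ there along $\delta_c$ is $2R(\tau_j\Gamma+o(1))$. A step backward would make $g$ negative, so $x_c=0$. Likewise the derivative in $w_j$ is $2R(\varepsilon\omega_j+o(1))$, so $u_j=0$. For $i\ne j$, the coordinate $w_i$ can move in both directions, so $w_i\in\{0,1\}$.

For each choice of these $w_i$, what remains of $g$ is a strictly convex function of two integer coordinates of $x$. Two zeros congruent modulo 2 would have a feasible midpoint with a negative value. So the layer contains at most $4\cdot2^{J-1}$ points of the facet.

This proves the bound. The section $w=s=0$ of the facet is $Y$, which has a face isomorphic to $Z$. □

We can now prove the main result.

**Theorem 3.** *Let $n=5986$. No algorithm decides whether a given finite lattice is the face lattice of a facet of $\mathcal T_n^r$ for some $r$. The first level at which a combinatorial type of facet occurs is not bounded by any computable function of its number of extreme rays.*

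*Proof.* Suppose that a system in $x_0,\dots,x_s$ has a nonnegative integer solution. Realize $\widehat Z$ as a face in order 14, and apply Lemma 6. Here $N=45$ and $J=2970$, so $N+2J+1=5986$.

We obtain a facet whose number of extreme rays is bounded by an explicit function of $s$. Every facet of the same combinatorial type has a face with the face lattice of $\widehat Z$, so Lemma 4 applies to it. A computable bound on the first level would therefore give a computable bound on an integer solution of the system. Both conclusions follow as in Theorem 2. □

## 7 The number of facets

We use one external estimate [BHPT01]: for fixed $j\ge2$, the lattice points of the ball of radius $T$ about the origin in $\mathbb R^j$ span $\Theta(T^{j(j-1)})$ distinct linear hyperplanes, as $T\to\infty$. The facets in the next lemma are the split inequalities of integer quadratic programming [BL14].

**Lemma 7.** *Fix $s\ge5$. There is $c_s>0$ such that, for all large $h$, the set $\mathbb I^s(h)$ has at least $c_sh^{(s-2)(s-3)}$ facets defined by quadratics whose quadratic part satisfies*
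$$Q(e_1-e_2)=Q(e_3-e_4)=1.\tag{9}$$

*Proof.* Put $w=e_1-e_2$ and $w'=e_3-e_4$. Extend $w-w',w$ to a basis of the lattice $\Lambda=\{x\in\mathbb Z^s:|x|=0\}$, and measure lengths in this basis. Let $\delta>0$ be small in terms of $s$.

Consider the hyperplanes spanned by $w-w'$ and $s-3$ lattice vectors of length at most $\delta h$ in the span of the other $s-2$ basis vectors. There are $\Theta(h^{(s-2)(s-3)})$ of them. By symmetry among those basis vectors, at least a fraction $1/(s-2)$ do not contain $w$.

For such a hyperplane, let $a$ be a functional that vanishes on it and maps $\Lambda$ onto $\mathbb Z$. Let $x^*\in\mathbb I^s(h)$ be nearest to the center, and put
$$f(x)=\sigma(a(x-x^*))/a(w)^2.$$
This quadratic is nonnegative on $\mathbb I^s(h)$ and satisfies (9).

Since the spanning vectors are short, $\mathbb I^s(h)$ contains a unisolvent spanning subset of the hyperplane $a(x-x^*)=0$. Reducing a solution of $a=1$ modulo those vectors shows that it also contains an affinely spanning subset of $a(x-x^*)=1$. These zeros determine $f$ up to scale, so $f$ defines a facet. Different hyperplanes give different facets. □

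**Theorem 4.** *Let $\phi(n,r)$ be the number of facets of $\mathcal T_n^r$. For every $\eta>0$ there is $n_0$ such that, whenever $n,r\ge n_0$,*
$$r^{(1-\eta)n^2}\le\phi(n,r)\le(r+2)^{n^2+n}.$$

*Proof.* Let $D=\binom{n+1}2-1$. In the coordinates $m_im_j$ for $i<j$ and $\binom{m_i}2$, a base of $\mathcal T_n^r$ is a lattice polytope inside the standard $D$-simplex dilated by $\binom k2$. A triangulation on its vertices has at most $\binom k2^D$ simplices. Hence
$$\phi(n,r)\le(D+1)\binom k2^D\le k^{2D}.$$

For the lower bound, a polyhedral cone has at least as many facets as any of its faces. We construct a face in which many facets from Lemma 7 can be chosen independently.

Fix $s\ge5$ and a prime $p\ge s$ with $(s+3)p^2\le n$. Choose $\gamma_0,\dots,\gamma_s\in\mathbb F_p^2$ with $\gamma_1=\gamma_2=(1,0)$, $\gamma_3=\gamma_4=(0,1)$, and all other pairs linearly independent. Use the variables
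$$x_{t,c}\quad(0\le t\le s,\ c\in\mathbb F_p^2),\qquad y_{j,b}\quad(j=1,2,\ b\in\mathbb F_p^2),$$
and set any remaining variables to zero. Let $F$ be the face of $\mathbb I^n(k)$ defined by
$$\sum_by_{1,b}=\sum_by_{2,b}=\sum_cx_{0,c}=1,\qquad y_{j,b}\,x_{t,c}=0\ \text{ whenever }b\cdot\gamma_t\ne c_j.$$
The $y$ variables select the two rows of a matrix $B\in\mathbb F_p^{2\times2}$. Among the $x$ variables, only the $x_{t,B\gamma_t}$ can then be nonzero, and $x_{0,B\gamma_0}=1$. So $F$ is the union of $p^4$ copies $F_B$ of $\mathbb I^s(k-3)$.

For each $B$, choose a quadratic $f_B$ from Lemma 7. Using $x_0=1$ and $x_1+\dots+x_s=k-3$, write it as
$$f_B=\sum_{0\le t<t'\le s}c^B_{tt'}\,x_tx_{t'}.$$
By (9), $c^B_{12}=c^B_{34}=-1$. For every other pair $t<t'$, the vectors $B\gamma_t$ and $B\gamma_{t'}$ determine $B$. Thus no monomial receives conflicting coefficients, and the $f_B$ are the restrictions of one quadratic $f$.

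Suppose that $g$ is a quadratic with $0\le g\le f$ on $F$. Then $g=\mu_Bf_B$ on each $F_B$. Taking second differences along $e_1-e_2$ shows that $\mu_B$ depends only on the first column of $B$. The direction $e_3-e_4$ shows that it depends only on the second column. So $\mu_B$ is constant, and $f$ defines a facet of $F$.

Distinct choices give distinct facets. For large $r$, therefore,
$$\phi(n,r)\ge\big(c_s(r-1)^{(s-2)(s-3)}\big)^{p^4}.$$
By the prime number theorem, we may take $p^4=(1-o(1))\,n^2/(s+3)^2$ as $n\to\infty$. Choosing $s$ large in terms of $\eta$, and then $n_0$, completes the proof. □

## 8 Conclusion and Future work

The extreme rays of $\mathcal T_n^r$ are given by a single formula. Nevertheless, in one fixed order, the combinatorial types of facets that occur along the hierarchy form an undecidable set.

We have not tried to minimize the orders 14 and 5986, and it would be interesting to know for which small $n$ a classification exists. Theorem 4 leaves open the exact exponent of $r$ for fixed $n$. Our results also do not exclude a fast algorithm that, for fixed $n$ and a given level $r$, tests whether a given inequality defines a facet.
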